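\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{When Is a Convolution of Exponential Family Distributions a Mixture?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convolution of gamma distributions with different scales is a mixture of gamma distributions with the same total shape. We ask which natural exponential families on the line share this {\it mixture property}. If the mixing parameter must lie between the given parameters, the answer is the families with a quadratic variance function, the binomial excepted. Without that restriction there are others: a family with variance function $Am^p$ has the property if and only if $p=0$, $p=1$ or $3/2\leq p\leq 2$. The main step is an analogue of the Markov--Krein identity for the kernel $\exp[a(s+t)^{-r}]$, $0<r\leq 1$. As an application, we compare a convolution of Poisson--gamma distributions, with common jump shape $r\leq 1$ and arbitrary intensities and scales, with its homogeneous counterpart. Necessary and sufficient conditions are obtained for the latter to be smaller in the usual stochastic, hazard rate, reversed hazard rate and likelihood ratio orders.
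\end{abstract}

\section{The mixture property and some general observations}
Sums of independent variables with unequal parameters are common in reliability and insurance, and one often bounds them by sums with equal parameters. Boland et al.\ (1994) and Bon and Paltanea (1999) do this for exponential variables. Yu (2009) obtains sharp conditions for gamma and negative binomial variables with arbitrary shapes, in two steps. First, the heterogeneous convolution is written as a mixture of homogeneous ones. Second, a member of an exponential family is log-concave relative to any mixture of that family (Whitt 1985), so that four stochastic orders are decided at the left end of the support.

The second step is general, and its hypotheses have since been weakened (Yao et al.\ 2023; Derbazi 2026). The first step uses a special feature of the gamma distribution, namely that a sum of gamma variables with a common scale is independent of the proportions. This paper asks for which exponential families the conclusion of the first step remains true. We have not found this question in the literature.

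Let $F_0$ be a nondegenerate positive measure on $\mathbf{R}$, and suppose that
$$K(\theta)=\log\int e^{-\theta x}\, F_0({\rm d}x)$$
is finite on an interval with nonempty interior $\Theta$. The natural exponential family consists of the distributions $P_\theta({\rm d}x)=e^{-\theta x-K(\theta)}F_0({\rm d}x)$, $K(\theta)<\infty$. The sign is chosen so that $\theta$ is a rate. For $\theta\in\Theta$ the mean is $m=m(\theta)=-K'(\theta)$, and the variance function is $V(m)=K''(\theta)$.

\begin{definition}
The family has the {\it mixture property} if, for all $n$ and all $\theta_1,\ldots,\theta_n\in\Theta$, there is a probability distribution $\mu$ on $\{t:\ K(t)<\infty\}$ such that
\begin{equation}
\label{mix}
P_{\theta_1}*\cdots*P_{\theta_n}=\int P_t^{*n}\,\mu({\rm d}t).
\end{equation}
The representation is {\it internal} if $\mu$ is carried by $[\min\theta_i,\ \max\theta_i]$.
\end{definition}

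Put $\nu({\rm d}t)=\exp[\sum_i K(\theta_i)-nK(t)]\,\mu({\rm d}t)$. Taking Laplace transforms in (\ref{mix}) gives
\begin{equation}
\label{lap}
\exp\left[\sum_{i=1}^n K(s+\theta_i)\right]=\int \exp[nK(s+t)]\,\nu({\rm d}t)
\end{equation}
for all real $s$, the value $\infty$ being allowed. Conversely, (\ref{lap}) for $s$ near $0$ implies (\ref{mix}).

For the gamma family, (\ref{lap}) is the formula of Mauldon (1959): if $(W_1,\ldots,W_n)$ is Dirichlet$(\alpha_1,\ldots,\alpha_n)$, $\alpha_+=\sum\alpha_i$ and $y_i>0$, then
\begin{equation}
\label{mauldon}
\prod_{i=1}^n y_i^{-\alpha_i}=E\left[\left(\sum_{i=1}^n W_iy_i\right)^{-\alpha_+}\right].
\end{equation}
This is the finite case of the Markov--Krein, or Cifarelli--Regazzini, identity (Cifarelli and Regazzini 1990; Kerov 1998). See Mergny (2026) for recent work on it, again for the gamma kernel. Our first result shows that (\ref{mauldon}) accounts for all families with internal representations, apart from those whose convolutions never leave the family.

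\begin{theorem}
\label{internal}
The following are equivalent.
\begin{enumerate}
\item An internal representation (\ref{mix}) exists for all $n$ and all $\theta_i\in\Theta$.
\item An internal representation exists for $n=2$ and all $\theta_1,\theta_2\in\Theta$.
\item $V(m)=v_0+v_1m+v_2m^2$ with $v_2\geq 0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 1 implies 2. Assume 2, fix $\theta_0\in\Theta$, and apply (\ref{lap}) to $\theta_0\pm\epsilon$. We get measures $\nu_\epsilon$ on $[-\epsilon,\epsilon]$ such that, for each $\theta\in\Theta$ and all small $\epsilon$,
$$e^{K(\theta+\epsilon)+K(\theta-\epsilon)-2K(\theta)}=\int e^{2K(\theta+u)-2K(\theta)}\,\nu_\epsilon({\rm d}u).$$
The total mass of $\nu_\epsilon$ tends to $1$. Hence $\gamma_\epsilon=\epsilon^{-2}\int u^2\,\nu_\epsilon({\rm d}u)$ converges along a sequence to some $\gamma\in[0,1]$. Taylor expansion yields
$$K''(\theta)-\gamma_\epsilon[K''(\theta)+2K'(\theta)^2]=A_\epsilon+B_\epsilon K'(\theta)+O(\epsilon),$$
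where $A_\epsilon$ and $B_\epsilon$ do not depend on $\theta$. A pointwise limit of affine functions is affine, so $(1-\gamma)V(m)-2\gamma m^2$ is affine in $m$. This forces $\gamma<1$ and proves 3.

Assume 3, so that $K''=v_0-v_1K'+v_2K'^2$. If $v_2=0$, then $\bar K(s)=n^{-1}\sum K(s+\theta_i)$ solves the same equation. Choose $t$ between the $\theta_i$ with $K'(t)=\bar K'(0)$. Then $\bar K(s)-K(s+t)$ is constant, and (\ref{lap}) holds with a point mass.

If $v_2>0$, then $y=e^{-v_2K}$ solves the linear equation $y''+v_1y'+v_0v_2y=0$. So does $y_W(s)=\sum W_iy(s+\theta_i)$, for any probability vector $W$. The ratio $y_W'(0)/y_W(0)$ is a convex combination of the numbers $y'(\theta_i)/y(\theta_i)$, and $y'/y$ is strictly monotone. Thus $y_W(s)=c_Wy(s+t_W)$ near $s=0$, with $c_W>0$ and $t_W$ between the $\theta_i$. Now (\ref{mauldon}), with $\alpha_i=1/v_2$ and $y_i=y(s+\theta_i)$, gives (\ref{lap}).
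\end{proof}

By Morris (1982), the families in Theorem \ref{internal} are, up to affine maps, the normal, Poisson, gamma, negative binomial and generalized hyperbolic secant families. The step from 2 to 3 is close in spirit to the quadratic regression characterization of Laha and Lukacs (1960).

When $\mu$ is unrestricted, the variance function must itself be a cumulant function.

\begin{theorem}
\label{necessary}
If the family has the mixture property, then for each $\tau>0$ there is a positive measure $\rho_\tau$ on $\mathbf{R}$ such that
$$e^{\tau V(m)}=\int e^{um}\,\rho_\tau({\rm d}u),\qquad m\in m(\Theta).$$
\end{theorem}
\begin{proof}
Let $n$ be even and $\epsilon=(2\tau/n)^{1/2}$. Take half of the $\theta_i$ equal to $\theta_0+\epsilon$ and half equal to $\theta_0-\epsilon$. After the substitution $u=n(\theta_0-t)$, (\ref{lap}) reads
$$e^{(n/2)[K(\theta+\epsilon)+K(\theta-\epsilon)-2K(\theta)]}=\int k_n(\theta,u)\,\nu_n({\rm d}u),\qquad k_n(\theta,u)=e^{n[K(\theta-u/n)-K(\theta)]},$$
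for $\theta\in\Theta$, with $\nu_n$ free of $\theta$. The left side tends to $e^{\tau V(m(\theta))}$, and $k_n(\theta,u)\to e^{um(\theta)}$ locally uniformly in $u$. Hence the $\nu_n$ are locally bounded, and a subsequence has a vague limit $\rho_\tau$.

It remains to control the tails. Take $\theta'<\theta$ in $\Theta$, and $M>0$. For large $n$ and $u\geq M$, the convexity of $K$ gives
$$k_n(\theta,u)\leq k_n(\theta',u)\,\frac{k_n(\theta,M)}{k_n(\theta',M)}.$$
The last ratio tends to $e^{-M[m(\theta')-m(\theta)]}$, and $m(\theta')>m(\theta)$. Thus $\limsup_n\int_{u\geq M}k_n(\theta,u)\,\nu_n({\rm d}u)$ tends to $0$ as $M\to\infty$. The range $u\leq -M$ is treated in the same way with $\theta'>\theta$.
\end{proof}

{\bf Example 1.} Suppose $V$ is a polynomial and the family has the mixture property. By Theorem \ref{necessary}, $V$ is convex and $\exp[V(m+iz)-V(m)]$ is a characteristic function in $z$. By Marcinkiewicz's theorem (Lukacs 1970), the exponential of a polynomial of degree above two is never a characteristic function. So, among families with polynomial variance function, only those of Theorem \ref{internal} have the property. This excludes the binomial, the inverse Gaussian, and all the strictly cubic families of Letac and Mora (1990).

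\medskip
One might now expect the list in Theorem \ref{internal} to be complete even for unrestricted $\mu$. It is not. Section 2 proves our main result, that the Poisson--gamma families with jump shape $r\leq 1$ have the mixture property. The mixing distribution is no longer that of a Dirichlet mean, and for $r<1$ it has unbounded support unless the $\theta_i$ are all equal. Section 3 shows that the bound on $r$ is sharp. In fact, for $V(m)=Am^p$,
$$\mbox{the mixture property holds}\ \Longleftrightarrow\ p\in\{0,1\}\cup[3/2,\,2].$$
Section 4 derives the stochastic comparisons. We do not classify the families with the mixture property whose variance function is neither a polynomial nor a power.

\section{Convolutions of Poisson--gamma distributions}
For $r,a,\beta>0$, let ${\rm Tw}_r(a,\beta)$ be the distribution of the sum of a ${\rm Po}(a\beta^r)$ number of independent gamma variables with shape $r$ and scale $\beta$. For fixed $r$ and $a$ these distributions form a natural exponential family, with $\theta=1/\beta$ and $K(\theta)=a\theta^{-r}$. The variance function is proportional to $m^p$, where $p=(r+2)/(r+1)$. Thus $0<r\leq 1$ corresponds to $3/2\leq p<2$. The parameter $a$ adds under convolution, as the gamma shape does, and ${\rm Tw}_r(\alpha/r,\beta)\to{\rm Gam}(\alpha,\beta)$ as $r\downarrow 0$.

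\begin{theorem}
\label{main}
Let $0<r\leq 1$, $a_i>0$, $\theta_i>0$, $a_+=\sum_{i=1}^n a_i$ and $\theta_*=\min\theta_i$. There is a unique probability distribution $\nu$ on $[\theta_*,\infty)$ such that
\begin{equation}
\label{mk}
\exp\left[\sum_{i=1}^n\frac{a_i}{(s+\theta_i)^r}\right]=\int\exp\left[\frac{a_+}{(s+t)^r}\right]\nu({\rm d}t),\qquad s>-\theta_*.
\end{equation}
Consequently, the convolution of the ${\rm Tw}_r(a_i,1/\theta_i)$ is a mixture of the ${\rm Tw}_r(a_+,1/t)$, $t\geq\theta_*$.
\end{theorem}

The idea is to add the components continuously, in decreasing order of $\theta_i$. We show that each infinitesimal addition acts on $t$ as the generator of a L\'evy process. Such generators are nonnegative at a minimum, and this yields (\ref{mk}) by duality.

We need some notation, valid for all $r>0$. For $a>0$ put
$$L_a(s)=\exp(as^{-r}),\qquad d_k=\frac{a^k}{k!\,\Gamma(kr)},\qquad D(z)=\sum_{k\geq 1}d_kz^k,\qquad g_a(x)=\frac{D(x^r)}{x}.$$
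Termwise integration gives
\begin{equation}
\label{dens}
L_a(s)=1+\int_0^\infty e^{-sx}g_a(x)\dd x,\qquad s>0.
\end{equation}
We set $L_a(\infty)=1$, and write $\hat\nu(x)=\int e^{-tx}\,\nu({\rm d}t)$. We shall approximate $D$ by the polynomials
$$D_N(z)=\sum_{k=1}^N d_{k,N}z^k,\qquad d_{k,N}=\binom{N}{k}\frac{(a/N)^k}{\Gamma(kr)}.$$
Since $d_{k,N}\leq d_k$ and $d_{k,N}\to d_k$, we have $D_N\to D$ locally uniformly. Note that $d_{1,N}=d_1$.

The first lemma is an application of Laguerre's classical method of multipliers (see Titchmarsh 1939, Chapter VIII).

\begin{lemma}
\label{zeros}
Let $r>0$. Then $D_N(z)=d_1z\prod_{l=1}^{N-1}(1+z/z_l)$ with all $z_l>0$. Moreover, for $j=0,1,\ldots$,
\begin{equation}
\label{pick}
{\rm Im}\int_0^1 c^j\,\frac{D_N(c^rz)}{D_N(z)}\dd c\leq 0\qquad\mbox{whenever}\quad {\rm Im}\,z>0.
\end{equation}
\end{lemma}
\begin{proof}
Consider polynomials $P$ with nonnegative coefficients and only real zeros. This class is preserved when the $k$th coefficient is multiplied by $\gamma^k$ ($\gamma>0$), by $k$, or by $1+k/\alpha$ ($\alpha>0$). The last two claims follow from Rolle's theorem, applied to $P(z)$ and $|z|^\alpha P(z)$. With $\gamma_0$ denoting Euler's constant,
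$$\frac{1}{\Gamma(kr)}=kr\,e^{\gamma_0kr}\prod_{l\geq 1}\left(1+\frac{kr}{l}\right)e^{-kr/l}.$$
Apply these multipliers to $(1+az/N)^N$ and pass to the limit. This shows that $D_N$ has only real zeros, and gives the factorization.

If the single factor $1+kr/(j+1)$ is omitted, the same argument shows that
$$I_j(z)=\sum_{k=1}^N\frac{d_{k,N}z^k}{kr+j+1}=\int_0^1c^jD_N(c^rz)\dd c$$
has only real zeros, say $-\zeta_l\leq 0$. Since $D_N=(j+1)I_j+rzI_j'$,
$$\frac{D_N(z)}{I_j(z)}=j+1+r\sum_l\frac{z}{z+\zeta_l}.$$
The right side has nonnegative imaginary part when ${\rm Im}\,z>0$, which proves (\ref{pick}).
\end{proof}

For $r\leq 1$ and $z_l>0$, the function $(1+x^r/z_l)^{-1}$ is the Laplace transform of a probability distribution on $[0,\infty)$, that of a stable subordinator at an exponential time. Hence, by Lemma \ref{zeros} and the continuity theorem, there are probability distributions $q_N$ and $q$ on $[0,\infty)$ with
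\begin{equation}
\label{q}
\hat q_N(x)=\frac{d_1x^r}{D_N(x^r)},\qquad \hat q(x)=\frac{d_1x^r}{D(x^r)}.
\end{equation}

The next lemma is the key step. Let $B_1=1$, and let $B_k\sim{\rm Beta}(r,(k-1)r)$ for $k\geq 2$.

\begin{lemma}
\label{levy}
Let $0<r<1$ and $\eta>0$, and define
$$\psi(x)=\frac{1}{D(x^r)}\sum_{k\geq 1}k\,d_kx^{kr}E\left[e^{\eta xB_k}-1\right],\qquad x>0.$$
There are $\kappa\geq 0$ and a positive measure $\Pi$ on $[-\eta,\infty)\setminus\{0\}$ such that
\begin{equation}
\label{lk}
\psi(x)=\eta x+\kappa x^2+\int(e^{-tx}-1+tx)\,\Pi({\rm d}t),\qquad x>0.
\end{equation}
\end{lemma}
\begin{proof}
Define $\psi_N$ in the same way, with $d_{k,N}$ and $D_N$ in place of $d_k$ and $D$. Then $\psi_N\to\psi$ pointwise. We show that $(\psi_N(x)-\eta x)/x^2$ is the Laplace transform of a measure that has a convex density on each side of the origin.

{\it Step 1: the measure.} Let $U\sim{\rm Beta}(r+2,1-r)$. We claim that
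\begin{equation}
\label{beta}
kE\left[e^{wB_k}-1\right]=w+\frac{(r+1)w^2}{2}\,E\int_0^1c^{kr}e^{wU(1-c)}\dd c.
\end{equation}
Indeed, $kE[B_k]=1$. In terms of rising factorials, $E[U^j]=(r+2)_j/(3)_j$ and $\int_0^1c^{kr}(1-c)^j\dd c=j!/(kr+1)_{j+1}$. So the coefficient of $w^{j+2}$, $j\geq 0$, is
$$\frac{(r+1)_{j+1}}{(kr+1)_{j+1}\,(j+2)!}$$
on both sides. With $C=(r+1)\eta^2/2$, it follows that
\begin{equation}
\label{Y}
\frac{\psi_N(x)-\eta x}{x^2}=C\,E\int_0^1e^{\eta xU(1-c)}Q_c(x)\dd c,
\end{equation}
where
$$Q_c(x)=\frac{D_N(c^rx^r)}{D_N(x^r)}=c^r\prod_{l=1}^{N-1}\left(c^r+\frac{1-c^r}{1+x^r/z_l}\right).$$
The product shows that $Q_c$ is the Laplace transform of a positive measure on $[0,\infty)$ of mass $c^r$. Hence (\ref{Y}) equals $\hat Y_N(x)$ for a positive measure $Y_N$ on $[-\eta,\infty)$ of mass $\eta^2/2$.

{\it Step 2: $Y_N''\geq 0$ on $(0,\infty)$.} Because $r<1$, the function $Q_c$ is analytic for $|\arg x|<\pi$. It is continuous up to both sides of the cut, and bounded uniformly in $c$. Also $Q_c(x)=c^{Nr}+O(|x|^{-r})$ at infinity. Cauchy's formula on a keyhole contour gives
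$$Q_c(x)=c^{Nr}+\int_0^\infty\frac{\omega_c(y)}{x+y}\dd y,\qquad \omega_c(y)=-\frac{1}{\pi}\,{\rm Im}\,\frac{D_N(c^ry^re^{i\pi r})}{D_N(y^re^{i\pi r})}.$$
The measure with transform $Q_c$ therefore has density $\int_0^\infty e^{-ty}\omega_c(y)\dd y$ on $t>0$. In (\ref{Y}) this measure is shifted to the left by $\eta U(1-c)$. Since $\omega_c$ is uniformly bounded, Fubini's theorem shows that the density of $Y_N$ at $t>0$ is
$$C\,E\int_0^\infty e^{-(t+\eta U)y}\left[\int_0^1e^{\eta Uyc}\,\omega_c(y)\dd c\right]{\rm d}y.$$
Expand $e^{\eta Uyc}$ in powers of $c$. By (\ref{pick}), $\int_0^1c^j\omega_c(y)\dd c\geq 0$ for every $j$, so the bracket is nonnegative. The density is thus completely monotone in $t$, and in particular convex.

{\it Step 3: $Y_N''\geq 0$ on $(-\infty,0)$.} Derivatives and convolutions are taken here in the sense of Schwartz distributions. For real $\gamma$, let $\Phi_\gamma$ be the Riemann--Liouville distribution, which is supported in $[0,\infty)$ and has Laplace transform $x^{-\gamma}$. Recall that $\Phi_0=\delta_0$, that $\Phi_\gamma(t)=t_+^{\gamma-1}/\Gamma(\gamma)$ for $\gamma>0$, and that $\Phi_\gamma*\Phi_{\gamma'}=\Phi_{\gamma+\gamma'}$.

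Let $H_k$ be the law of $\eta(1-B_k)$. The Laplace transform of $Y_N''$ is $\psi_N(x)-\eta x$. By (\ref{q}) and the definition of $\psi_N$,
\begin{equation}
\label{left}
Y_N''=-\eta\delta_0'+\sum_{k=1}^N\frac{k\,d_{k,N}}{d_1}\;q_N*\left(\delta_{-\eta}*\Phi_{-(k-1)r}*H_k-\Phi_{-(k-1)r}\right).
\end{equation}
The terms $\delta_0'$ and $q_N*\Phi_{-(k-1)r}$ vanish on $(-\infty,0)$. As $q_N$ is a positive measure on $[0,\infty)$, it suffices to show that $\Phi_{-(k-1)r}*H_k\geq 0$ on $(-\infty,\eta)$.

For $k=1$ this distribution is $\delta_0$. For $k\geq 2$ put $\gamma=(k-1)r$. The density of $H_k$ is proportional to $u^{\gamma-1}(1-u/\eta)^{r-1}$ on $(0,\eta)$. Since $r<1$, the binomial series gives $H_k=\sum_{j\geq 0}b_j\Phi_{\gamma+j}$ with $b_j\geq 0$, the series converging locally in $L^1$ on $(-\infty,\eta)$. Convolution with $\Phi_{-\gamma}$ is continuous, and its value on $(-\infty,\eta)$ depends only on the restriction to that interval. Thus $\Phi_{-\gamma}*H_k=\sum_{j\geq 0}b_j\Phi_j\geq 0$ there.

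{\it Step 4: the limit.} By the continuity theorem, $Y_N$ converges vaguely to a finite positive measure $Y$ on $[-\eta,\infty)$ with $\hat Y(x)=(\psi(x)-\eta x)/x^2$. By Steps 2 and 3, the restriction of $Y''$ to $\mathbf{R}\setminus\{0\}$ is a positive measure $\Pi$. So $Y$ has a convex density on each open half-line. This density vanishes on $(-\infty,-\eta)$ and is integrable on $(0,\infty)$. It therefore equals
$$\int_{u<t}(t-u)\,\Pi({\rm d}u)\quad\mbox{for } t<0,\qquad \int_{u>t}(u-t)\,\Pi({\rm d}u)\quad\mbox{for } t>0.$$
Tonelli's theorem now gives (\ref{lk}) with $\kappa=Y(\{0\})$.
\end{proof}

\begin{lemma}
\label{minimum}
Let $0<r<1$, $a>0$, and $\varphi(v)=\sum_j\lambda_jL_a(s_j+v)$, a finite sum with $s_j>0$ and $\lambda_j$ real. If $\varphi$ attains its minimum over $[0,\infty]$ at $\eta$, then
\begin{equation}
\label{minp}
\sum_j\lambda_j\left[s_j^{-r}-(s_j+\eta)^{-r}\right]L_a(s_j+\eta)\geq 0.
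\end{equation}
\end{lemma}
\begin{proof}
For $\eta=0$ the sum vanishes. For $\eta=\infty$, (\ref{dens}) and (\ref{q}) give
$$\int[L_a(s+v)-1]\,q({\rm d}v)=\int_0^\infty e^{-sx}d_1x^{r-1}\dd x=as^{-r}.$$
So the sum in (\ref{minp}) is $a^{-1}\int[\varphi(v)-\varphi(\infty)]\,q({\rm d}v)\geq 0$.

Let $0<\eta<\infty$. By (\ref{mauldon}), $s^{-r}(s+\eta)^{-(k-1)r}=E[(s+\eta-\eta B_k)^{-kr}]$. Hence
\begin{align*}
a\left[s^{-r}-(s+\eta)^{-r}\right]L_a(s+\eta)&=\sum_{k\geq 1}\frac{ka^k}{k!}\,E\left[(s+\eta-\eta B_k)^{-kr}-(s+\eta)^{-kr}\right]\\
&=\int_0^\infty e^{-(s+\eta)x}\psi(x)g_a(x)\dd x.
\end{align*}
Insert (\ref{lk}), all of whose terms are nonnegative, and use (\ref{dens}). Then $a$ times the sum in (\ref{minp}) equals
$$-\eta\varphi'(\eta)+\kappa\varphi''(\eta)+\int[\varphi(\eta+t)-\varphi(\eta)-t\varphi'(\eta)]\,\Pi({\rm d}t).$$
Here $\varphi'(\eta)=0$ and $\varphi''(\eta)\geq 0$. Also $\varphi(\eta+t)\geq\varphi(\eta)$, because $t\geq-\eta$.
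\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume first that $r<1$. We claim that, for $a,b>0$, $s_j>0$ and real $\lambda_j$,
\begin{equation}
\label{step}
\min_{v\in[0,\infty]}\sum_j\lambda_jL_b(s_j)L_a(s_j+v)\ \geq\ \min_{v\in[0,\infty]}\sum_j\lambda_jL_{a+b}(s_j+v).
\end{equation}
To see this, let
$$\varphi(\alpha,v)=\sum_j\lambda_jL_{a+b-\alpha}(s_j)L_\alpha(s_j+v).$$
For $\epsilon>0$, let $(\alpha_0,v_0)$ minimize $\varphi(\alpha,v)-\epsilon\alpha$ over the compact set $[a,a+b]\times[0,\infty]$. Lemma \ref{minimum}, with weights $\lambda_jL_{a+b-\alpha_0}(s_j)$, says that $\partial\varphi/\partial\alpha\leq 0$ at this point. If $\alpha_0<a+b$, minimality would require $\partial\varphi/\partial\alpha\geq\epsilon$. So $\alpha_0=a+b$, and letting $\epsilon\downarrow 0$ proves (\ref{step}).

Now order the parameters so that $\theta_1\geq\cdots\geq\theta_n=\theta_*$, and let $F(s)$ denote the left side of (\ref{mk}). Given finitely many $s_j>-\theta_*$ and real $\lambda_j$, put
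$$\xi_k=\min_{t\in[\theta_k,\infty]}\sum_j\lambda_jL_{a_1+\cdots+a_k}(s_j+t)\prod_{i>k}L_{a_i}(s_j+\theta_i).$$
Taking $t=\theta_1$ shows that $\sum_j\lambda_jF(s_j)\geq\xi_1$. Next, enlarge the range of $t$ in $\xi_k$ to $[\theta_{k+1},\infty]$, and apply (\ref{step}) at the points $s_j+\theta_{k+1}$ with $b=a_{k+1}$. This gives $\xi_k\geq\xi_{k+1}$. Therefore
\begin{equation}
\label{dual}
\sum_j\lambda_jF(s_j)\ \geq\ \min_{t\in[\theta_*,\infty]}\sum_j\lambda_jL_{a_+}(s_j+t).
\end{equation}
Letting $r\uparrow 1$, we get (\ref{dual}) for $r=1$ also, since the convergence is uniform in $t$.

As $\nu$ ranges over the probability distributions on $[\theta_*,\infty]$, the functions $s\mapsto\int L_{a_+}(s+t)\,\nu({\rm d}t)$ form a convex set, compact under pointwise convergence. By (\ref{dual}), no continuous linear functional separates $F$ from this set. Thus $F$ belongs to it, by the Hahn--Banach theorem.

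As $s\to\infty$ we have $s^r[F(s)-1]\to a_+$. On the other hand, by bounded convergence, $s^r\int[L_{a_+}(s+t)-1]\,\nu({\rm d}t)\to a_+\nu([\theta_*,\infty))$. So $\nu$ has no mass at $\infty$, and (\ref{mk}) holds.

By (\ref{dens}), $F-1$ is the Laplace transform of $\hat\nu g_{a_+}$, so $\nu$ is unique. Finally, dividing (\ref{mk}) by its value at $s=0$ gives the mixture representation, with $\mu({\rm d}t)=L_{a_+}(t)\,\nu({\rm d}t)/F(0)$.
\end{proof}

We record a formula for $\hat\nu$ that is needed in Sections 3 and 4. For the moment let $r>0$ be arbitrary, and take $a=a_+$ in the definition of $d_k$. Let $Z_1,Z_2,\ldots$ be independent, taking the value $\theta_i$ with probability $a_i/a_+$, and let $\sigma^2={\rm Var}(Z_1)$. Put $M_k=\sum_{j=1}^kW_jZ_j$, where $W$ is Dirichlet$(r,\ldots,r)$ and independent of the $Z_j$. Then
\begin{equation}
\label{moments}
E[M_k]=E[Z_1],\qquad {\rm Var}(M_k)=\frac{(r+1)\sigma^2}{kr+1}.
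\end{equation}
By (\ref{mauldon}), $[\sum a_i(s+\theta_i)^{-r}]^k=a_+^kE[(s+M_k)^{-kr}]$. Summing over $k$, we see that the left side of (\ref{mk}) is $1+\int_0^\infty e^{-sx}R(x)g_{a_+}(x)\dd x$, where
\begin{equation}
\label{R}
R(x)=\frac{1}{D(x^r)}\sum_{k\geq 1}d_kx^{kr}E\left[e^{-xM_k}\right].
\end{equation}
Thus a probability distribution $\nu$ on $(0,\infty)$ satisfies (\ref{mk}) for $s\geq 0$ if and only if $\hat\nu=R$.

The $M_k$ are uniformly bounded and have a common mean. So $E[e^{-xM_k}]-E[e^{-xM_1}]=O(x^2)$ uniformly in $k$, and the terms with $k\geq 3$ contribute $O(x^{2+2r})$ to $R(x)-E[e^{-xM_1}]$. By (\ref{moments}),
\begin{equation}
\label{expand}
R(x)=E\left[e^{-xZ_1}\right]-\frac{d_2}{d_1}\,\frac{r\sigma^2}{2(2r+1)}\,x^{2+r}+o(x^{2+r}),\qquad x\downarrow 0.
\end{equation}
In Theorem \ref{main}, therefore, $\nu$ has the same mean and variance as $Z_1$. If $r<1$ and the $\theta_i$ are not all equal, its third moment is infinite.

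\section{Families with power variance functions}
Natural exponential families with $V(m)=Am^p$, $A>0$, exist exactly when $p\notin(0,1)$ (Tweedie 1984; Bar-Lev and Enis 1986; J{\o}rgensen 1997). The cases $p=0,1,2$ are the normal, scaled Poisson and gamma families, and $1<p<2$ gives the families of Section 2. For $p>2$ the mean ranges over $(0,\infty)$. For $p<0$, after the reflection $x\mapsto -x$, one may take $K(\theta)=a\theta^\alpha$ for $\theta\geq 0$ and $K(\theta)=\infty$ for $\theta<0$, where $1<\alpha<2$.

\begin{theorem}
\label{power}
A natural exponential family with $V(m)=Am^p$ has the mixture property if and only if $p=0$, $p=1$ or $3/2\leq p\leq 2$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorems \ref{internal} and \ref{main}. For necessity we assume the mixture property and exclude the remaining values of $p$.

{\it Case $p>2$.} Let $\rho=\rho_1$ be as in Theorem \ref{necessary}. Letting $m\downarrow 0$ shows that $\rho$ is a probability distribution, and that the distributions $e^{um-V(m)}\rho({\rm d}u)$ converge weakly to $\rho$. Their means $V'(m)$ and variances $V''(m)$ tend to $0$. So $\rho=\delta_0$ and $V=0$, which is absurd.

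{\it Case $p<0$.} Consider (\ref{lap}) with $n=2$ and $0<\theta_1<\theta_2$. The left side is finite at $s=-\theta_1$, so $\nu$ has no mass below $\theta_1$. After division by $e^{2K(s+\theta_2)}$, the left side is at most $1$ for $s\geq 0$. For $t>\theta_2$, however, $K(s+t)-K(s+\theta_2)\to\infty$ as $s\to\infty$. By Fatou's lemma $\nu$ has no mass above $\theta_2$. The representation is thus internal, which contradicts Theorem \ref{internal}.

{\it Case $1<p<3/2$.} Here $K(\theta)=a\theta^{-r}$ with $r>1$. Take $n=2$, $\theta_1=1$ and $\theta_2=1+\epsilon$, with $\epsilon>0$. Letting $s\to\infty$ in (\ref{lap}) shows that $\nu$ is a probability distribution on $(0,\infty)$. Hence $\hat\nu=R$, with $R$ given by (\ref{R}).

Suppose $1<r<2$. By (\ref{expand}),
$$\hat\nu(x)=\mbox{(a cubic polynomial)}-C'x^{2+r}+o(x^{2+r}),\qquad C'>0.$$
The third difference $\int(1-e^{-xt})^3\,\nu({\rm d}t)$ is then $O(x^3)$. By Fatou's lemma $\nu$ has a finite third moment, so the cubic is the Taylor polynomial of $\hat\nu$. But $e^{-u}\geq 1-u+u^2/2-u^3/6$, so the remainder is nonnegative. This contradicts $C'>0$.

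Suppose $r\geq 2$. The function $D(z)/z$ is entire, nonconstant and of order $1/(1+r)<1$, so it has zeros. By Lemma \ref{zeros} and Hurwitz's theorem they are real and negative. Let $-z_0$ be the one nearest the origin, and put $x_0=z_0^{1/r}e^{i\pi/r}$. Then ${\rm Re}\,x_0\geq 0$. The identity
$$\hat\nu(x)D(x^r)=\sum_{k\geq 1}d_kx^{kr}E\left[e^{-xM_k}\right]$$
extends to the closed right half-plane, so its right side vanishes at $x_0$. Write $M_k=1+\epsilon M_k^0$, where the law of $M_k^0$ is free of $\epsilon$. We obtain
$$\sum_{k\geq 1}d_k(-z_0)^kE\left[e^{-\epsilon x_0M_k^0}\right]=0\qquad\mbox{for all }\epsilon>0.$$
The left side is entire in $\epsilon$, and $E[(M_k^0)^2]=1/4+(r+1)/[4(kr+1)]$ by (\ref{moments}). Its second derivative at $\epsilon=0$, together with $D(-z_0)=0$, yields
$$0=\sum_{k\geq 1}\frac{d_k(-z_0)^k}{kr+1}=\int_0^1D(-c^rz_0)\dd c.$$
This is impossible, because $D<0$ on $(-z_0,0)$.
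\end{proof}

\section{Comparing Poisson--gamma distributions with their convolutions}
Let $S=\sum_{i=1}^nS_i$, where the $S_i\sim{\rm Tw}_r(a_i,\beta_i)$ are independent, and let $T\sim{\rm Tw}_r(a_+,\beta)$. As the $a_i$ are arbitrary, so are the Poisson intensities $a_i\beta_i^r$. Both $S$ and $T$ have an atom at zero, so we use the following forms of the four orders (see Shaked and Shanthikumar 2007).

\begin{definition}
Let $\ell$ be the density of the law of $S$ with respect to the law of $T$. We write
\begin{itemize}
\item $T\leq_{st}S$ if $\Pr(T>x)\leq\Pr(S>x)$ for all $x$;
\item $T\leq_{hr}S$ if $\Pr(S>x)/\Pr(T>x)$ is nondecreasing on $\mathbf{R}$;
\item $T\leq_{rh}S$ if $\Pr(S\leq x)/\Pr(T\leq x)$ is nondecreasing on $[0,\infty)$;
\item $T\leq_{lr}S$ if $\ell$ has a nondecreasing version on $[0,\infty)$.
\end{itemize}
\end{definition}

The order $\leq_{lr}$ implies $\leq_{rh}$, and $\leq_{hr}$ implies $\leq_{st}$. Given Theorem \ref{main}, the proof below is the end point argument of Yu (2009), adapted to the atom.

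\begin{theorem}
\label{orders}
Assume $0<r\leq 1$. Then $\ell$ has a continuous, log-convex version on $[0,\infty)$, and
\begin{enumerate}
\item $T\leq_{st}S\ \Longleftrightarrow\ T\leq_{hr}S\ \Longleftrightarrow\ \beta\leq\left(\sum_{i=1}^na_i\beta_i^r/a_+\right)^{1/r}$;
\item $T\leq_{lr}S\ \Longleftrightarrow\ T\leq_{rh}S\ \Longleftrightarrow\ \beta\leq a_+\left/\left(\sum_{i=1}^na_i/\beta_i\right)\right.$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu$ be as in Theorem \ref{main}, with $\theta_i=1/\beta_i$. By (\ref{dens}) and (\ref{mk}),
$$\ell(x)=\exp\left(a_+\beta^r-\sum a_i\beta_i^r+x/\beta\right)\hat\nu(x),\qquad x\geq 0,$$
which is continuous and log-convex. By (\ref{expand}) the mean of $\nu$ is $a_+^{-1}\sum a_i/\beta_i$. So the conditions on $\beta$ in Parts 1 and 2 say that $\ell(0)\leq 1$ and $\ell'(0+)\geq 0$, respectively.

Part 1. If $T\leq_{st}S$, then $\Pr(S=0)\leq\Pr(T=0)$, that is, $\ell(0)\leq 1$. Conversely, assume $\ell(0)\leq 1$, and let
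$$h(x)=\frac{\Pr(S>x)}{\Pr(T>x)}=E[\ell(T)\mid T>x].$$
Then $h=1$ on $(-\infty,0)$ and $h(0)\geq 1$. On $(0,\infty)$, the derivative $h'$ equals $h-\ell$ times the hazard rate of $T$. It suffices to show that $h\geq\ell$ there.

By convexity, $\ell$ is nonincreasing up to some $x_1\in[0,\infty]$ and nondecreasing afterwards. For $x\geq x_1$ the inequality is immediate. For $x<x_1$ we have $\ell\leq 1$ on $[0,x]$. Since $E[\ell(T)]=1$, it follows that $h(x)\geq 1\geq\ell(x)$.

Part 2. By convexity, $\ell$ is nondecreasing if and only if $\ell'(0+)\geq 0$. If $\ell'(0+)<0$, then for small $x>0$
$$\frac{\Pr(S\leq x)}{\Pr(T\leq x)}=E[\ell(T)\mid T\leq x]<\ell(0)=\frac{\Pr(S\leq 0)}{\Pr(T\leq 0)},$$
and $T\leq_{rh}S$ fails.
\end{proof}

With $a_i=\alpha_i/r$ and $r\downarrow 0$, the power mean in Part 1 tends to the geometric mean. The two thresholds then become those of Yu (2009, Theorem 3) for gamma convolutions. The criterion for $\leq_{st}$ alone can also be obtained by applying Example 4 of that paper to the jump distributions. It is for the other three orders, and for log-convexity, that we need Theorem \ref{main}. We have not determined whether these conclusions persist for some $r>1$.

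\medskip
{\bf Example 2.} Let $\chi_0^2(\lambda)$ be the noncentral chi-squared variable with zero degrees of freedom (Siegel 1979). Then $w\chi_0^2(\lambda)\sim{\rm Tw}_1(\lambda/(4w),2w)$, which is the boundary case $p=3/2$. Let $S=\sum w_i\chi_0^2(\lambda_i)$, with independent terms and $w_i,\lambda_i>0$, and put $\Lambda=\sum\lambda_i/w_i$. By Theorem \ref{main}, $S$ is a mixture of the variables $T_w=w\chi_0^2(w\Lambda)$ over $0<w\leq\max w_i$. By Theorem \ref{orders},
$$T_w\leq_{hr}S\ \Longleftrightarrow\ w\leq\frac{\sum\lambda_i}{\sum\lambda_i/w_i},\qquad\quad T_w\leq_{lr}S\ \Longleftrightarrow\ w\leq\frac{\sum\lambda_i/w_i}{\sum\lambda_i/w_i^2}.$$

\section*{References}
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item Bar-Lev, S. K. and Enis, P. (1986). Reproducibility and natural exponential families with power variance functions. {\it Ann. Statist.} 14, 1507--1522.
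\item Boland, P. J., El-Neweihi, E. and Proschan, F. (1994). Schur properties of convolutions of exponential and geometric random variables. {\it J. Multivariate Anal.} 48, 157--167.
\item Bon, J.-L. and Paltanea, E. (1999). Ordering properties of convolutions of exponential random variables. {\it Lifetime Data Anal.} 5, 185--192.
\item Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. {\it Ann. Statist.} 18, 429--442.
\item Derbazi, Z. (2026). Stochastic ordering under weaker likelihood-ratio shape conditions. arXiv:2605.11973.
\item J{\o}rgensen, B. (1997). {\it The Theory of Dispersion Models}. Chapman and Hall, London.
\item Kerov, S. (1998). Interlacing measures. {\it Amer. Math. Soc. Transl. Ser. 2} 181, 35--83.
\item Laha, R. G. and Lukacs, E. (1960). On a problem connected with quadratic regression. {\it Biometrika} 47, 335--343.
\item Letac, G. and Mora, M. (1990). Natural real exponential families with cubic variance functions. {\it Ann. Statist.} 18, 1--37.
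\item Lukacs, E. (1970). {\it Characteristic Functions}, 2nd edn. Griffin, London.
\item Mauldon, J. G. (1959). A generalization of the beta-distribution. {\it Ann. Math. Statist.} 30, 509--520.
\item Mergny, P. (2026). Stability of the Markov--Krein transform under classical convolutions. arXiv:2610.18436.
\item Morris, C. N. (1982). Natural exponential families with quadratic variance functions. {\it Ann. Statist.} 10, 65--80.
\item Shaked, M. and Shanthikumar, J. G. (2007). {\it Stochastic Orders}. Springer, New York.
\item Siegel, A. F. (1979). The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. {\it Biometrika} 66, 381--386.
\item Titchmarsh, E. C. (1939). {\it The Theory of Functions}, 2nd edn. Oxford University Press.
\item Tweedie, M. C. K. (1984). An index which distinguishes between some important exponential families. In {\it Statistics: Applications and New Directions}, Indian Statistical Institute, Calcutta, 579--604.
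\item Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. {\it J. Appl. Probab.} 22, 619--633.
\item Yao, J., Lou, B. and Pan, X. (2023). Characterizations of stochastic ordering for non-negative random variables. {\it Statist. Probab. Lett.} 203, 109919.
\item Yu, Y. (2009). Stochastic ordering of exponential family distributions and their mixtures. {\it J. Appl. Probab.} 46, 244--254.
\end{list}

\end{document}
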